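# Dirichlet Process Mixtures under Misspecification and Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of a Dirichlet process mixture is shown to converge to the reverse information projection of any sampling distribution dominated by the prior mean, even when all relative entropies are infinite. The likelihood ratio to the projection tends to one weakly for every kernel, and in $L^1$ under a compactness or Vapnik–Chervonenkis condition. In Rényi divergence of order $\alpha\in(0,1)$, the limit is within a factor $1/\alpha$ of the best approximation, and this factor is sharp. For exponential family kernels, the prior mass of Hellinger-type balls gives a finite-sample bound, with logarithmic factors, that holds when an adversary replaces some of the observations.

## I. Introduction

The subject of this paper is the behaviour of a Bayesian mixture model when the data come from outside it. Posterior convergence is usually deduced from the prior mass of relative entropy neighbourhoods [4], [5]. Reverse Pinsker inequalities [2], whose optimal form was found by Binette [1], reduce this requirement to one on total variation when likelihood ratios are bounded. They are used in this way in [3] to obtain consistency at bounded densities. Without a bound on likelihood ratios, an arbitrarily small contamination can make every relative entropy infinite.

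We show that a Dirichlet process supplies the missing bound by itself. It can set observations aside in components of their own at a controlled cost, which caps the relative information in Bayes' formula. Two theorems follow. Theorem 1 identifies the limit of the posterior with no moment, smoothness or finite divergence assumption. The convergence is weak in general and strong under either of two conditions on the kernels. Theorem 3 gives a finite-sample bound for exponential family kernels. It holds simultaneously for all ways of replacing a given number of observations, including those chosen after seeing the sample.

The closest earlier work is that of Berk [6] and of Kleijn and van der Vaart [7], where the posterior concentrates at a minimizer of relative entropy. It requires prior mass on densities whose log-likelihood ratio to that minimizer is integrable. We borrow from [7] the change of measure that turns a misspecified convex model into a family of subprobability densities. Kleijn and Zhao [8] allow other neighbourhoods, at the price of moment bounds on likelihood ratios. The results for well-specified normal mixtures in [9], [10] assume relative entropy support.

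The existence of the projection at infinite divergence is known [11]–[13]. So is the good behaviour of maximum likelihood on misspecified convex models [14], [15]. Robust Bayesian procedures such as [16], [17] modify the posterior, whereas our results concern the ordinary one.

Section II gives the definitions and statements, Section III applies them to normal mixtures, and Section IV contains the proofs.

## II. Main results

Let $(f_\theta)$ be a jointly measurable family of probability densities, called kernels, with respect to a $\sigma$-finite measure $\mu$. The sample and parameter spaces are standard Borel. Let $\Pi$ be the Dirichlet process with fixed concentration $\kappa>0$ and base probability measure $H$ [18], [19]. It is the law of
$$G=\sum_{j\ge1}w_j\delta_{\tau_j},\qquad w_j=V_j\prod_{i<j}(1-V_i),$$
where the $V_j\sim\mathrm{Beta}(1,\kappa)$ and $\tau_j\sim H$ are independent. Put $q_G=\int f_\theta\,G(d\theta)$. The posterior given $y=(y_1,\dots,y_n)$ is
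$$\Pi(dG\mid y)\propto\prod_{i=1}^n q_G(y_i)\,\Pi(dG),$$
and it is defined whenever the normalizing constant is positive and finite.

Let $X_1,X_2,\dots$ be independent with law $P$, and write $\Pi_n=\Pi(\cdot\mid X_1,\dots,X_n)$. A *reference* is a positive, finite, measurable function $g$ such that
$$\mathbb E_P[f_\theta/g]\le1\quad\text{for all }\theta. \tag{1}$$
Our standing assumption is that a reference exists and that $\int f_\theta\,H(d\theta)>0$ holds $P$-almost surely. Then $\Pi_n$ is almost surely defined. The assumption holds, with $g=dP/d\mu$, whenever $P$ is dominated by the prior mean. It holds for every $P$ if the kernels are positive and uniformly bounded.

Let $L^0(P)$ be the space of measurable functions under convergence in $P$-probability. The *model* $\mathcal C$ is the closed convex hull in $L^0(P)$ of the support of the law of $f_\theta$, $\theta\sim H$. There is a unique positive $q^*\in\mathcal C$ with
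$$\mathbb E_P[q/q^*]\le1\quad\text{for all }q\in\mathcal C \tag{2}$$
(see Lemma 5). This is the *reverse information projection* of $P$. By Jensen's inequality it minimizes relative entropy over $\mathcal C$ when the latter is not identically infinite. We discard the $H$-null set of parameters with $f_\theta\notin\mathcal C$, so that $q^*$ is itself a reference.

**Theorem 1.** *For every measurable set $A$ and every $\varepsilon>0$, almost surely,*
$$\limsup_{n\to\infty}\frac1n\log\Pi_n\Big(\big|\mathbb E_P[1_A\,q_G/q^*]-P(A)\big|>\varepsilon\Big)\le-2\varepsilon^2. \tag{3}$$
*Suppose in addition that one of the following holds.*

*(i) There are sets $B$ with $P(B)$ arbitrarily close to $1$ for which $\{1_Bf_\theta\}$ is relatively compact in $L^1(P)$.*

*(ii) There is a constant $C$ such that, for every $k$ and every function $g$, the sets $\{v<g\}$, with $v$ a nonnegative combination of $k$ kernels, form a class of VC dimension at most $Ck$.*

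*Then for every $\varepsilon>0$, almost surely and exponentially fast,*
$$\Pi_n\big(\mathbb E_P|q_G/q^*-1|>\varepsilon\big)\to0. \tag{4}$$

*Remark 1.* Condition (i) holds on countable sample spaces. It also holds for uniformly bounded equicontinuous kernels on $\mathbb R^d$ (Arzelà–Ascoli) and for nonincreasing Lebesgue densities on $(0,\infty)$ (Helly).

The limit approximates $P$ well whenever some mixture does. If $P$ has $\mu$-density $p$, write $D_\alpha(p\|q)=(\alpha-1)^{-1}\log\int p^\alpha q^{1-\alpha}d\mu$.

**Corollary 2.** *If $P$ has a density $p$ and $0<\alpha<1$, then*
$$D_\alpha(p\|q^*)\le\frac1\alpha\inf_{q\in\mathcal C}D_\alpha(p\|q), \tag{5}$$
*and the factor $1/\alpha$ cannot be lowered. Under (i) or (ii), almost surely, $D_\alpha(p\|q_G)$ converges to $D_\alpha(p\|q^*)$ in posterior probability.*

*Remark 2.* No such bound holds for general priors. In the model $N(\theta,1)$ with a normal prior, the posterior follows the mean of $P$, which an arbitrarily small contamination can move anywhere.

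For finite samples, fix a reference $g$ and consider the loss
$$\ell(q)=1-\mathbb E_P\sqrt{q/g}.$$
For mixtures, (1) gives $\frac12\mathbb E_P(\sqrt{q/g}-1)^2\le\ell(q)\le1$. With $g=p$, the loss is the squared Hellinger distance $h^2(p,q)=1-\int\sqrt{pq}\,d\mu$. With $g=q^*$, it measures the distance to the projection.

An *$m$-corruption* is any $y$ at which the posterior is defined and which differs from $(X_1,\dots,X_n)$ in at most $m$ coordinates.

**Theorem 3.** *Suppose that the functions $\log f_\theta$ lie in a finite-dimensional vector space $\mathcal V$ of real measurable functions. Let $n\ge3$ and $s\ge2$ be integers such that*
$$\Pi\big(\ell(q_G)\le s/n\big)\ge n^{-s}. \tag{6}$$
*Then, with probability at least $1-e^{-s}-1/n$, every $s$-corruption $y$ satisfies*
$$\int\ell(q_G)\,\Pi(dG\mid y)\le C\,\frac sn\,\frac{\log^2n}{\log s}, \tag{7}$$
*where $C$ depends only on $\kappa$ and $\dim\mathcal V$.*

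Nothing is required of $H$ beyond (6). When $s$ is at least a fixed positive power of $n$, a single logarithm remains in (7).

To verify (6), fix $a>0$ and call $\theta$ *regular* if
$$H\big\{\tau:\mathbb E_P[(f_\theta-f_\tau)_+/g]\le4/n\big\}\ge n^{-a}.$$
Let $\mathcal M_k$ be the set of sums $\sum_{j\le k}c_jf_{\theta_j}$ with regular $\theta_j$, $c_j\ge0$ and $\sum_j c_j\le1$.

**Corollary 4.** *Let the kernels be as in Theorem 3, and let $n\ge3$ and $m\ge0$. With probability at least $1-2/n$, every $m$-corruption $y$ satisfies*
$$\int\ell(q_G)\,\Pi(dG\mid y)\le C\log^2n\,\inf_{k\ge1}\left\{\inf_{v\in\mathcal M_k}\ell(v)+\frac{k+m+\log n}{n}\right\}, \tag{8}$$
*where $C$ depends only on $\kappa$, $\dim\mathcal V$ and $a$.*

## III. Examples

### A. Normal location mixtures

Let $f_\theta(x)=\varphi(x-\theta)$, with $\varphi$ the standard normal density on $\mathbb R^d$. Condition (i) holds, so (4) is true for every base measure $H$ and every probability measure $P$.

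For a rate, take $d=1$ and let $H$ be carried by $[-1,1]$, with a density bounded away from zero there. Assume only that $P$ has a finite absolute moment of some positive order. Then, with probability at least $1-2/n$, every $m$-corruption satisfies
$$\int\mathbb E_P\big(\sqrt{q_G/q^*}-1\big)^2\,\Pi(dG\mid y)\le C\,\frac{(m+\log^2n)\log^2n}{n}, \tag{9}$$
with $C$ independent of $n$ and $m$. This is derived from Corollary 4 at the end of Section IV.

For comparison, [7] obtains a nearly parametric rate in this model for uncorrupted data, assuming that $P$ has finite relative entropy with respect to some mixture. The Cauchy law violates that assumption and is covered by (9).

### B. Normal location-scale mixtures

On the line, a linear combination of $k$ normal densities changes sign at most $2k-2$ times. This is shown in [20] for distinct variances and extends by continuity. If the sets in (ii) shatter $N$ points, the two alternating patterns give a combination of $2k$ kernels with $N-1$ sign changes. Hence $N<4k$, so (4) holds for every $H$ and every $P$ with a Lebesgue density.

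On $\mathbb R^d$, let $\theta=(\xi,\Sigma)$ be the mean and covariance, and put $\langle\theta\rangle=1+|\xi|+\|\Sigma\|+\|\Sigma^{-1}\|$. Suppose that $H$ has a density bounded below by a positive multiple of a negative power of $\langle\theta\rangle$. Let $P$ have any Lebesgue density $p$, and take $g=p$.

If $\langle\theta\rangle\le n$, a change of size $n^{-C}$ in $\theta$ moves $f_\theta$ by at most $1/n$ in total variation, for a suitable $C=C(d)$. Such parameters are therefore regular for a fixed $a$. Writing $\mathcal G_k$ for the mixtures of $k$ such kernels, Corollary 4 gives, with probability at least $1-2/n$ and for every $m$-corruption,
$$\int h^2(p,q_G)\,\Pi(dG\mid y)\le C\log^2n\,\inf_k\left\{h^2(p,\mathcal G_k)+\frac{k+m+\log n}n\right\}.$$
The constant does not depend on $p$, and the prior depends on none of $k$, $m$ and $n$. Up to logarithms, this is the type of guarantee for which the $\rho$-posterior of [16] was designed.

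## IV. Proofs

Given a reference $g$, write $r_\theta=f_\theta/g$ and $r_G=q_G/g$. Both have $P$-mean at most $1$. The first lemma justifies (2). Its second assertion is known [12], [13], and a proof is included for completeness.

**Lemma 5.** *The set $\mathcal C$ is the support in $L^0(P)$ of the prior law of $q_G$. It contains a unique positive element satisfying (2).*

*Proof.* Almost surely all the $f_{\tau_j}$ lie in $\mathcal C$, and hence so does $q_G$. Conversely, take a convex combination of $k$ elements of the support of the law of $f_\theta$. With positive probability, the first $k$ weights and kernels of $G$ are as close to these as we wish. The remaining weight is then small, and by (1) its contribution is small in probability. This proves the first assertion. By Fubini's theorem, $q_G>0$ holds $P$-almost surely for $\Pi$-almost every $G$, so $\mathcal C$ has a positive element.

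By Fatou's lemma, every $r\in\mathcal C/g$ has mean at most $1$. We use Komlós' theorem: an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely. Together with concavity and uniform integrability, it shows that $\mathbb E_P\log(r+1/j)$ has a maximizer $r^{(j)}$ in $\mathcal C/g$. Differentiating along segments gives
$$\mathbb E_P\big[r/(r^{(j)}+1/j)\big]\le1\quad\text{for all }r\in\mathcal C/g.$$
The Cesàro means of a subsequence of $r^{(j)}+1/j$ converge almost surely to some $r^*\in\mathcal C/g$. Convexity of $t\mapsto1/t$ and Fatou's lemma show that $r^*$ is positive and that $\mathbb E_P[r/r^*]\le1$. Take $q^*=gr^*$. Two solutions $q,q'$ of (2) satisfy $\mathbb E_P[q/q'+q'/q]\le2$, so they coincide. ∎

Both theorems rest on one property of the Dirichlet process. By attaching a uniform label to $\theta$, we may assume that $H$ has no atoms. Introduce latent parameters $\theta_1,\dots,\theta_n$, drawn independently from $G$, with $y_i$ drawn from $f_{\theta_i}$. For $S\subset\{1,\dots,n\}$, conjugacy [18] gives
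$$G=(1-W)U+WG',\qquad W\sim\mathrm{Beta}(\kappa,|S|),\quad G'\sim\Pi. \tag{10}$$
Here $U$ is a probability measure on $\{\theta_i:i\in S\}$, and $W$, $G'$ and $(U,\theta_S)$ are independent. We set $W=1$ if $S$ is empty. Conditioning on $y_S$ changes only the law of $(U,\theta_S)$.

**Lemma 6.** *Take $g=q^*$ and $0<\eta<1$, and put $\pi(S)=\eta^{|S|}(1-\eta)^{n-|S|}$. For measurable $F_n=F_n(G,X_1,\dots,X_n)\ge0$, let*
$$N_S=\int F_n\prod_{i\notin S}r_G(X_i)\,\Pi(dG\mid X_S).$$
*If $\sum_S\pi(S)\,\mathbb E[N_S]=O(e^{bn})$, then almost surely*
$$\limsup_{n\to\infty}\frac1n\log\int F_n\,d\Pi_n\le b-2\log(1-\eta).$$

*Proof.* Let $j=|S|$ and $a_j=\prod_{i=1}^j(1+(\kappa-1)/i)$. In (10),
$$\mathbb E[W^{n-j}]=\binom nj^{-1}\frac{a_ja_{n-j}}{a_n}\ge\frac cn\,\pi(S),\qquad c=\min(1,\kappa).$$
Indeed, $\pi(S)\le\binom nj^{-1}$. If $\kappa\ge1$ then $a_n\le a_ja_{n-j}$, and if $\kappa<1$ then $a_j,a_{n-j}\ge a_n\ge\kappa/n$.

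Since $r_G\ge Wr_{G'}$, Bayes' formula with prior $\Pi(\cdot\mid X_S)$ gives
$$\frac cn\,\pi(S)\int\prod_{i\notin S}r_G(X_i)\,d\Pi\cdot\int F_n\,d\Pi_n\le N_S.$$
Multiplying by $\pi(S)$ and summing over $S$,
$$\frac cn\int\prod_{i=1}^n\big(\eta^2+(1-\eta)^2r_G(X_i)\big)\,d\Pi\cdot\int F_n\,d\Pi_n\le\sum_S\pi(S)N_S. \tag{11}$$

The factors in the first integral are bounded away from zero. With $\lambda=\eta^2$, each is at least $(1-\eta)^2(\lambda+(1-\lambda)r_G(X_i))$. Bounding a convex function by its chord on $[0,1]$, as in [1], gives
$$-\log(\lambda+(1-\lambda)r)\le(1-r)_+\log(1/\lambda),\qquad r\ge0. \tag{12}$$
This is the pointwise form of the reverse Pinsker inequality $D(P\|\lambda P+(1-\lambda)Q)\le D_{TV}(P,Q)\log(1/\lambda)$, contained in [1], [2].

By Lemma 5, the set $B=\{G:\mathbb E_P(1-r_G)_+<\delta\}$ has positive prior mass for each $\delta>0$. By Jensen's inequality and (12), the logarithm of the first integral in (11) is at least
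$$\log\Pi(B)+2n\log(1-\eta)-\log(1/\lambda)\sum_{i=1}^n\int(1-r_G(X_i))_+\,\Pi(dG\mid B).$$
By the strong law, and since $\delta$ is arbitrary, that integral is almost surely at least $(1-\eta)^{2n}e^{-o(n)}$. By Markov's inequality and Borel–Cantelli, the right side of (11) is eventually at most $n^2e^{bn}$. ∎

*Proof of Theorem 1.* Take $g=q^*$ and let $P_n$ be the empirical measure. Let $A_G$ be any sets with jointly measurable indicators, and put $\rho_G=\mathbb E_P[1_{A_G}r_G]$. For $t>0$, Hoeffding's lemma gives
$$\mathbb E_P\big[r_Ge^{t1_{A_G}}\big]\le1+(e^t-1)\rho_G\le e^{t\rho_G+t^2/8}.$$
For $F_n=\exp\{tn(P_n(A_G)-\rho_G)\}$, integrating out the $X_i$ with $i\notin S$ yields $\mathbb E[N_S]\le e^{t|S|+nt^2/8}$. Lemma 6 therefore applies with $b=t^2/8+\eta e^t$. Letting $\eta\to0$ and choosing $t=4\varepsilon$, we obtain almost surely
$$\limsup_{n\to\infty}\frac1n\log\Pi_n\big(P_n(A_G)-\rho_G>\varepsilon\big)\le-2\varepsilon^2. \tag{13}$$
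Apply this to $A$ and to its complement. Since $P_n(A)\to P(A)$ and $\mathbb E_Pr_G\le1$, (3) follows.

For (4), note that $\mathbb E_P|r_G-1|\le2\,\mathbb E_P(1-r_G)_+$. By (13), it suffices to find, for each $\varepsilon\in(0,1)$, sets $A_G$ with two properties. The first is
$$P(A_G)-\rho_G\ge\mathbb E_P(1-r_G)_+-4\varepsilon. \tag{14}$$
The second is that eventually $|P_n(A_G)-P(A_G)|\le\varepsilon$, outside a set of exponentially small posterior mass.

Under (i), choose $B$ with $P(B)\ge1-2\varepsilon$ on which $q^*$ is also bounded away from zero. The closed convex hull of a compact subset of $L^1(P)$ is compact, so the functions $1_Br_G$ have a finite $\varepsilon$-net. Let $v_G$ be a nearest element of the net and let $A_G=B\cap\{v_G<1\}$. Then (14) holds. Only finitely many sets occur, so the strong law gives the second property.

Under (ii), let $J(G)$ be the least number of atoms of $G$ carrying mass at least $1-\varepsilon$. In (10), $J(G)\le|S|+J(G')$. Since the variables $-\log(1-V_j)$ are exponential, $J(G')-1$ is dominated by a Poisson variable of mean $\kappa\log(1/\varepsilon)$. Lemma 6 thus applies to $F_n=e^{J(G)}$ with $b=e\eta$. Letting $\eta\to0$ shows that $\Pi_n(J>\gamma n)$ is exponentially small for every $\gamma>0$.

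For each $k$, fix a countable $L^1(P)$-dense subset of the nonnegative combinations of $k$ functions $r_\theta$. In the subset with $k=J(G)$, let $v_G$ be the first element with $\mathbb E_P|v_G-r_G|\le2\varepsilon$. Then $A_G=\{v_G<1\}$ satisfies (14). The sets with $J(G)\le\gamma n$ form a countable class of VC dimension at most $C\gamma n$. By the Vapnik–Chervonenkis inequality [21], $|P_n-P|$ exceeds $\varepsilon$ on this class with probability at most $8(e/(C\gamma))^{C\gamma n}e^{-n\varepsilon^2/32}$. This is summable when $\gamma$ is small. ∎

*Proof of Corollary 2.* Let $\beta=1-\alpha$, $r=q/p$ and $r^*=q^*/p$, where $q\in\mathcal C$. We have
$$r^\beta=\big((r^*)^\beta\big)^\alpha\,(r/r^*)^{\alpha\beta}\,r^{\beta^2},\qquad\alpha+\alpha\beta+\beta^2=1.$$
Hölder's inequality, (2) and $\mathbb E_Pr\le1$ give $\mathbb E_P[r^\beta]\le(\mathbb E_P[(r^*)^\beta])^\alpha$, which is (5).

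For sharpness, take $P=(1-\delta,\delta,0)$ and the two kernels $f_1=(1,0,0)$ and $f_2=(0,t,1-t)$, both charged by $H$. Then $q^*=(1-\delta)f_1+\delta f_2$ satisfies (2). As $t\to0$,
$$D_\alpha(p\|q^*)\to\frac{\log(1-\delta)}{\alpha-1}=\frac1\alpha D_\alpha(p\|f_1).$$

Finally, $q\mapsto\mathbb E_P[(q/p)^\beta]$ is continuous on $\mathcal C$ by uniform integrability, so the last assertion follows from (4). ∎

Under corruption, the measure $U$ in (10) can depend on the whole sample, and we need bounds that are uniform over it. From now on, $C$ denotes a constant that may change from line to line. In Lemma 7 and the proof of Theorem 3, it depends only on $\kappa$ and $\dim\mathcal V$. The next lemma combines Dudley's packing argument [22] with double sampling [21].

**Lemma 7.** *Let the kernels be as in Theorem 3 and let $n\ge3$. There are deterministic sets $\mathcal N_k$, $1\le k\le n$, of at most $n^{Ck}$ nonnegative functions, and an event of probability at least $1-n^{-3}$ on which the following holds. For every convex combination $u$ of $k$ functions $r_\theta$, some $b\in\mathcal N_k$ satisfies*
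$$\mathbb E_Pb\le1+2n^{-2},\qquad\mathbb E_P\sqrt b\le\mathbb E_P\sqrt u+2/n, \tag{15}$$
*and $u(X_i)\wedge n^2\le b(X_i)$ for all $i\le n$ outside a set $R$ of at most $Ck$ indices.*

*Proof.* Enlarge $\mathcal V$ to contain the constants and $\log g$, and let $d$ be its new dimension. For $\omega\in\mathcal V$, let $[\omega]$ be $e^\omega\wedge n^2$ rounded up to a multiple of $n^{-3}$. The values of $[\omega]$ at $N$ points are determined by $Nn^5$ affine inequalities in $\omega$. They therefore form at most $(Nn^5+1)^d$ patterns.

Suppose that $\omega_1,\dots,\omega_L$ satisfy $P([\omega_l]\ne[\omega_{l'}])>n^{-5}$ for all $l\ne l'$. A sample of size $N=\lceil2n^5\log L\rceil$ separates all pairs with positive probability. Hence $L\le(Nn^5+1)^d$, which forces $L\le n^C$. Fix a maximal such family.

Consider the sets $\{[\omega]\ne[\omega_l]\}$ that have probability at most $n^{-5}$. If one of them contains at least $j$ of $X_1,\dots,X_n$, then with conditional probability at least $1/2$ it contains none of $X_{n+1},\dots,X_{n^2}$. These sets have at most $L(n^7+1)^d$ traces on $n^2$ points. Under a random permutation, a trace of size at least $j$ falls within the first $n$ positions with probability at most $n^{-j}$. So the probability that one of the sets contains at least $j$ of $X_1,\dots,X_n$ is at most $2L(n^7+1)^dn^{-j}$. This is at most $n^{-3}$ for a constant $j$, and the complementary event is the one in the statement.

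Let $\mathcal N_k$ consist of the sums of at most $k$ functions $[\omega_l]$, repetitions allowed, truncated at $n^2$. Each nonzero term of $u$ has the form $e^\omega$. By maximality, it can be replaced by some $[\omega_l]$ with $P([\omega]\ne[\omega_l])\le n^{-5}$. The resulting $b\in\mathcal N_k$ dominates $u\wedge n^2$ outside at most $k$ of the sets just considered. Moreover
$$\mathbb E_P|b-u\wedge n^2|\le k(n^{-3}+n^2n^{-5})\le2n^{-2},$$
which implies (15). ∎

*Proof of Theorem 3.* Since $\ell\le1$, we may assume that $s$ and the integers $j_0,j_1$ chosen below are at most $n$, as (7) is otherwise trivial. We work on the event of Lemma 7 and exclude four further events. One has probability at most $e^{-s}$ and three have probability at most $n^{-3}$. All of them depend only on the uncorrupted sample. The total excluded probability is at most $e^{-s}+4n^{-3}\le e^{-s}+1/n$.

*Step 1: the observations to set aside.* Put
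$$L_S=\int\prod_{i\notin S}\big(r_G(X_i)\wedge n\big)\,d\Pi,\qquad z(r)=n^{-3}+(r\wedge n),\qquad\gamma=1/\log n.$$
For all $r\ge0$,
$$z(r)^{-\gamma}\le1+2\gamma(1-\sqrt r)+100(1-\sqrt r)^2.$$
For $r<1/4$ this holds because the left side is at most $e^3$, and for $r>3$ because it is at most $1$. In between, it follows from $z(r)\ge r$ and Taylor's formula in $\sqrt r$. Hence $\mathbb E_P[z(r_G)^{-\gamma}]\le1+202\,\ell(q_G)$.

Let $B$ be the set in (6) and let $Y=-\int\log z(r_G)\,\Pi(dG\mid B)$. Jensen's inequality gives $\mathbb E_Pe^{\gamma Y}\le1+202s/n$. Thus $\sum_iY(X_i)\le203\,s\log n$, except with probability $e^{-s}$. By Jensen's inequality again and (6),
$$\sum_Sn^{-3|S|}L_S=\int\prod_{i=1}^nz(r_G(X_i))\,d\Pi\ge n^{-204s}.$$
Since $\sum_Sn^{-|S|}\le e$, some $S_1$ satisfies $n^{-2|S_1|}L_{S_1}\ge n^{-205s}$.

Also $\mathbb E[L_S]\le1$, so $\sum_Sn^{-|S|}L_S\le n^4$ except with probability $n^{-3}$. Comparing the two bounds gives $|S_1|\le205s+4$. Each factor in $L_{S_1}$ is at most $n$, so
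$$L_S\ge n^{-205s-|S|}\quad\text{for all }S\supset S_1. \tag{16}$$
Let $j_0=208s$. Given an $s$-corruption $y$, choose a set $S_0$ of size $j_0$ that contains $S_1$ and all the altered indices.

*Step 2: a uniform lower bound on the denominator.* Let $S\supset S_0$. We use the joint posterior of $G$ and the latent parameters, and condition on $(U,\theta_S)$ in (10). Write $u=r_U$, a convex combination of $|S|$ functions $r_\theta$.

The conditional posterior mean of a variable $F\ge0$ is $Z_F/Z_1$, where $Z_F$ is the conditional prior mean of $F\prod_{i\notin S}r_{\theta_i}(X_i)$. The values $y_S$ cancel from this ratio. A bound on it that is uniform in $(U,\theta_S)$ therefore bounds the posterior mean of $F$.

The variable $1-W$ is $\mathrm{Beta}(|S|,\kappa)$, so it lies in $[1/n,2/n]$ with probability at least $\kappa3^{-\kappa}n^{-|S|}$. On that event,
$$(1-W)u+Wr_{G'}\ge(1-2/n)\max(u/n,\,r_{G'})\ge(1-2/n)(r_{G'}\wedge n)\max(1,u/n^2).$$
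Since $(1-2/n)^n\ge1/27$, inequality (16) gives
$$Z_1\ge n^{-C|S|}\prod_{i\notin S}\max\big(1,u(X_i)/n^2\big). \tag{17}$$

*Step 3: the number of occupied components.* Let $K$ be the number of distinct values among $\theta_1,\dots,\theta_n$. Take $S=S_0$ and $F=s^{K-j_0}$.

Draw $\theta'_1,\dots,\theta'_n$ independently from $G'$, and let $K'$ count their distinct values. For $i\notin S$, we may generate $\theta_i$ as $\theta_i'$ with probability $W$, and from $U$ otherwise. Then $K\le j_0+K'$, so
$$Z_F\le\mathbb E_{W,\theta'}\Big[s^{K'}\prod_{i\notin S}\big((1-W)u+Wr_{\theta'_i}\big)(X_i)\Big].$$
Divide by (17) and apply Lemma 7 to $u$, taking $R$ disjoint from $S$. This gives $Z_F/Z_1\le n^{Cs}\,T(S,R,b)$, where
$$T(S,R,b)=\mathbb E_{W,\theta'}\Big[s^{K'}\prod_{i\in R}\big(n^2+r_{\theta_i'}(X_i)\big)\prod_{i\notin S\cup R}\big((1-W)b+Wr_{\theta_i'}\big)(X_i)\Big].$$

By the Pólya urn scheme,
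$$\mathbb E[s^{K'}]=\prod_{i=0}^{n-1}\Big(1+\frac{(s-1)\kappa}{\kappa+i}\Big)\le n^{Cs}.$$
There are at most $n^{Cs}$ triples with $|S|=j_0$, $|R|\le Cj_0$, $b\in\mathcal N_{j_0}$ and $\mathbb E_Pb\le1+2n^{-2}$. For each of them, (1) shows that the mean of $T(S,R,b)$ over the sample is at most
$$(n^2+1)^{|R|}(1+2n^{-2})^n\,\mathbb E[s^{K'}]\le n^{Cs}.$$
By Markov's inequality, all these variables are at most $n^{Cs}$, except with probability $n^{-3}$. The posterior mean of $s^{K-j_0}$ is then at most $n^{Cs}$. Consequently
$$\Pi(K>k\mid y)\le1/n \tag{18}$$
for a deterministic integer $k\le Cs\log n/\log s$.

*Step 4: the fit.* Let $\hat G$ be the normalized restriction of $G$ to $\{\theta_1,\dots,\theta_n\}$, and let $j_1=j_0+k$. If $K\le k$, some $S\supset S_0$ of size $j_1$ contains an index for each distinct latent value.

Fix $S\supset S_0$ of size $j_1$ and $t\in(0,1]$. Let $F$ be the indicator that $S$ has this property and that $\ell(q_{\hat G})>t$. Since $H$ has no atoms, on this event every $\theta_i$ with $i\notin S$ is drawn from $U$, and $\hat G=U$. Therefore $Z_F=0$ unless $\mathbb E_P\sqrt u<1-t$. In that case, (17) and Lemma 7 give
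$$\frac{Z_F}{Z_1}\le n^{Cj_1}\prod_{i\notin S}\big(u(X_i)\wedge n^2\big)\le n^{Cj_1}\prod_{i\notin S\cup R}b(X_i),$$
where $|R|\le Cj_1$, $b\in\mathcal N_{j_1}$ and $\mathbb E_P\sqrt b\le1-t+2/n$.

We now use the square-root argument of [23]. By Markov's inequality and a union bound, except with probability $n^{-3}$, all triples $(S,R,b)$ of these sizes satisfy
$$\prod_{i\notin S\cup R}\sqrt{b(X_i)}\le n^{Cj_1}\big(\mathbb E_P\sqrt b\big)^{n-|S\cup R|}.$$
It follows that $Z_F/Z_1\le n^{Cj_1}e^{-2nt}$. Summing over the at most $n^{j_1}$ sets $S$,
$$\Pi\big(K\le k,\ \ell(q_{\hat G})>t\mid y\big)\le n^{Cj_1}e^{-2nt}.$$
Together with (18), this bounds the posterior mean of $\ell(q_{\hat G})$ by $Cj_1\log n/n$.

Finally, let $W_0$ be the mass of $G$ outside $\{\theta_1,\dots,\theta_n\}$. Then $\ell(q_G)\le\ell(q_{\hat G})+W_0$. By (10) with $S=\{1,\dots,n\}$, the posterior mean of $W_0$ is $\kappa/(\kappa+n)$. Since $j_1\le Cs\log n/\log s$, (7) follows. ∎

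*Proof of Corollary 4.* Choose $k$ and $v=\sum_{j\le k}c_jf_{\theta_j}$ attaining the infimum in (8) within a factor $2$. We may assume $k\le n$, as (8) is otherwise trivial. Since $\ell$ is decreasing, we may also assume that the $c_j$ are positive and sum to $1$.

Require, for each $j\le k$, that $V_j$ be within $n^{-2}$ of $c_j/(c_j+\dots+c_k)$ and that $\mathbb E_P[(f_{\theta_j}-f_{\tau_j})_+/g]\le4/n$. This event has prior probability at least $n^{-Ck}$. Both weight vectors are laws of the first success in independent coin tosses. Coupling the coins gives $\sum_j(c_j-w_j)_+\le1/n$.

Put $r=v/g$ and $r'=r\wedge r_G$. On the event above, $\mathbb E_P[r-r']\le5/n$, and
$$\ell(q_G)\le\tfrac12\mathbb E_P(1-\sqrt{r'})^2+\tfrac12(1-\mathbb E_Pr')\le2\ell(v)+\tfrac32\mathbb E_P[r-r'].$$
Theorem 3 thus applies with $s=\lceil C(n\ell(v)+k+m+\log n)\rceil$. ∎

*Proof of (9).* Constants may now depend on $P$ and $H$. By weak compactness, $\mathcal C$ consists of all mixtures over $[-1,1]$, so $q^*=q_{G^*}$ for some $G^*$. Take $g=q^*$. Choose $c\ge1$ such that $P(|X|>n^c)\le n^{-2}$ for all $n\ge3$.

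Let $t_-\le t_+$ be quantiles of $G^*$ of orders $1/n$ and $1-1/n$, and put $\psi(x)=\varphi(x)e^{\max(t_-x,\,t_+x)}$. Then
$$f_\theta\le\psi\le2nq^*\quad\text{for }\theta\in[t_-,t_+]. \tag{19}$$

Cut $[t_-,t_+]$ dyadically into $O(\log n)$ intervals, each of length at most $n^{-c}$ or at most its distance to $\{t_-,t_+\}$. For one such interval $I$, consider the complex disc with the same centre and radius $|I|$. On this disc, $|f_z(x)|\le C\psi(x)$ whenever $|x|\le n^c$. By Cauchy's estimates, the Taylor polynomial in $z$ of degree $N=\lceil2\log_2n\rceil$ is within $Cn^{-2}\psi(x)$ of $f_z(x)$ on $I$.

By Carathéodory's theorem, the restriction of $G^*$ to $I$ can be replaced by a positive measure on at most $N+1$ points of $\bar I$ with the same moments of orders $0,\dots,N$. Doing so on every interval gives a combination $v$ of $O(\log^2n)$ kernels. By (19), it is within $Cq^*/n$ of $\int_{[t_-,t_+]}f_\theta\,dG^*$ on $\{|x|\le n^c\}$. The mass of $G^*$ outside $[t_-,t_+]$ is at most $2/n$, so (2) gives
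$$\ell(v)\le\mathbb E_P(1-v/q^*)_+\le C/n.$$

If $\theta\in[t_-,t_+]$, $\tau\in[-1,1]$ and $|\tau-\theta|\le n^{-c-1}$, then $f_\tau\ge(1-2/n)f_\theta$ on $\{|x|\le n^c\}$. With (2) and (19), this yields $\mathbb E_P[(f_\theta-f_\tau)_+/q^*]\le4/n$. The atoms of $v$ are therefore regular for a fixed $a$, and Corollary 4 gives (9). ∎
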